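\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\IDI}{\operatorname{IDI}}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbb I}
\newcommand{\hb}{\mathsf h}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Bcal}{\mathcal B}
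\newcommand{\Ccal}{\mathcal C}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Kcal}{\mathcal K}

\title{\textbf{A Polynomial Lower Bound on the Variability of\\
Stationary Rational Arrival Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent repetitions of a concentrated matrix-exponential time of order $N$ give a clock whose variance grows by $O(N^{-2})$ per tick. Matrix-exponential times can also be chained into a correlated sequence, a rational arrival process, in which later intervals may compensate for earlier errors. We prove that such compensation gives at most a polynomial gain. Every stationary mean-one rational arrival process of order $N\geq2$ has long-run variance at least $N^{-\kappa}$ per tick, where $\kappa$ is an absolute constant. Nothing is assumed about the arrangement of the poles, the signs of the parameters or the rate of mixing. The proof rests on two results for stationary sequences with an $N$-dimensional linear representation and almost everywhere positive conditional densities. First, a local dependence coefficient exceeds $\delta$ at only $O(\log(1/\delta)\log N)$ dyadic time scales on average. Second, the entropy of a Gaussian-smoothed sum grows at the central-limit rate, up to a total loss of $O(\log N)$. The best exponent $\kappa$ is not determined.
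\end{abstract}

\paragraph{Keywords.}
Concentrated matrix-exponential distributions; rational arrival processes; index of dispersion; entropy power inequality; randomization.

\paragraph{Mathematics Subject Classification (2020).}
Primary 60G55. Secondary 60G10, 60E15, 94A17.

\section{Introduction}\label{sec:intro}

To randomize a periodic schedule, one replaces the dates $1,2,3,\ldots$ by the partial sums of a stationary sequence $X=(X_k)$ of positive intervals with mean one. The rate at which the random dates drift away from the schedule is the index of dispersion for intervals,
\begin{equation}\label{eq:idi}
  \IDI(X)=\lim_{n\to\infty}\frac1n\Var(X_1+\cdots+X_n).
\end{equation}
For independent intervals this is the squared coefficient of variation (SCV) of $X_1$.

Matrix-analytic methods apply when $X$ is a rational arrival process (RAP) \cite{AB}. We call a stationary sequence $X$ a RAP of order $N$ if, for every $n$, the density of $(X_1,\ldots,X_n)$ is
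\begin{equation}\label{eq:rap}
  \bm\alpha\,\e^{\bm Az_1}\bm D\cdots\e^{\bm Az_n}\bm D\,\bm1,
  \qquad z_1,\ldots,z_n>0.
\end{equation}
Here $\bm\alpha\in\R^N$ is a row vector, $\bm A,\bm D\in\R^{N\times N}$, the eigenvalues of $\bm A$ have negative real parts, and $(\bm A+\bm D)\bm1=\bm0$. The choice $\bm D=-\bm A\bm1\bm\alpha$ gives independent matrix-exponential (ME) intervals. Markovian arrival processes are the RAPs whose parameters are probabilities and transition rates. They form a proper subclass even when all densities are strictly positive \cite{Peralta}.

For Markovian arrival processes, correlation does not help. The sum of $n$ intervals is phase-type of order $nN$, so the theorem of Aldous and Shepp \cite{AS} gives $\IDI(X)\geq1/N$, and independent Erlang intervals attain this value. Concentrated ME distributions \cite{HSTZ,BPfree,BPreal} do better. In particular, the harmonic construction of Battagliola and Peralta \cite[Corollary~4.4]{BP} has SCV at most $(1+o(1))N^{-2}$.

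That quadratic rate makes the preceding argument useless for RAPs. The sum of $n$ intervals is ME of order $nN$, and an ME law with this order and mean $n$ can have variance $O(N^{-2})$ however large $n$ is. Bounds for a single ME distribution therefore leave open whether a correlated clock can have an index of dispersion that is exponentially small in $N$, or even arbitrarily small at a fixed order.

Related questions arise in quantum timekeeping. Yang and Renner \cite{YR} bound the precision of a single tick by the square of the dimension, using the fact that a finite memory carries a bounded amount of information. Correlations can bring large gains, as in the clock of Meier et al.\ \cite{Meier} and the laser of Baker et al.\ \cite{Baker}. The matching limit in \cite{Baker} is proved under assumptions on the correlation functions. Classical criteria for a positive long-run variance, such as that of Ibragimov \cite{Ibragimov}, assume a rate of mixing, and the order of a RAP does not control that rate.

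Our main result, Theorem~\ref{thm:main}, is that there is an absolute constant $\kappa$ such that
\begin{equation}\label{eq:intro-main}
  \IDI(X)\geq N^{-\kappa}
\end{equation}
for every stationary mean-one RAP of order $N\geq2$. Together with \cite{BP}, this shows that the least index of dispersion at order $N$ is $N^{-\Theta(1)}$. The constant produced by the proof is large, and we do not identify the best exponent.

The bound follows from two theorems on stationary sequences with an $N$-dimensional linear representation and almost everywhere positive conditional densities. Theorem~\ref{thm:count} limits the number of time scales at which such a sequence can be dependent. The mechanism is that dependence at a new scale, however weak, multiplies the required dimension by a constant, provided the scale is far enough from those already used. Theorem~\ref{thm:entropy} converts this count into a lower bound on the entropy of long sums.

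Section~\ref{sec:linear} introduces linear representations and the information they can carry. Section~\ref{sec:scales} counts the dependent scales, and Section~\ref{sec:entropy} proves the entropy bound. Section~\ref{sec:large} deduces \eqref{eq:intro-main} and a finite-horizon version. Section~\ref{sec:discussion} comments on the scope of the result.

\section{Sequences of finite order}\label{sec:linear}

This section defines the class of sequences used in the proof and collects the information estimates that follow from finite order. Throughout, $N\geq2$, logarithms are natural, $C$ is an absolute constant that may change from line to line, and $\|\cdot\|$ is total variation distance, with values in $[0,1]$. Intervals of indices are subsets of $\Z$. Standard properties of mutual information $I$, relative entropy $D$ and differential entropy $h$ can be found in \cite{Gray}.

\subsection{Linear representations}

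Let $Y=(Y_t)_{t\in\Z}$ be stationary, with values in a standard Borel space carrying a $\sigma$-finite measure $\mathrm dy$. Write $Y_J=(Y_t)_{t\in J}$ and $\Fcal_t=\sigma(Y_s:s\leq t)$.

\begin{definition}[Finite order]\label{def:order}
The sequence $Y$ has order $N$ if there are a row vector $\bm\alpha$ and an integrable function $y\mapsto\bm T(y)\in\R^{N\times N}$ with the following properties. The matrix $\overline{\bm T}=\int\bm T(y)\dd y$ fixes $\bm1$, and $(Y_1,\ldots,Y_n)$ has density $\bm\alpha\bm T(w)\bm1$, where $\bm T(w)=\bm T(y_1)\cdots\bm T(y_n)$ for a word $w=(y_1,\ldots,y_n)$.
\end{definition}

These sequences are also known as observable operator models \cite{Jaeger}. A RAP is the case $\bm T(z)=\e^{\bm Az}\bm D$.

\begin{proposition}\label{prop:state}
Let $Y$ have order $N$. There are $\Fcal_t$-measurable row vectors $\bm x_t$ such that
\[
  p_t(w)=\bm x_t\bm T(w)\bm1
\]
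is the conditional density of $Y_{(t,t+n]}$ given $\Fcal_t$, for every $n$. The map $\phi\mapsto\E[\phi\mid\Fcal_0]$ on square-integrable functions of $Y_{>0}$ has rank at most $N$, and $I(\Fcal_0;Y_{>0})\leq\log N$.
\end{proposition}

\begin{proof}
For a bounded function $\phi$ of $Y_{(0,n]}$, put $\bm b_\phi=\int\phi(w)\bm T(w)\bm1\dd w$. By Bayes' formula, $\E[\phi\mid Y_{(-r,0]}]$ depends linearly on $\bm b_\phi$ alone. By martingale convergence, so does $\E[\phi\mid\Fcal_0]$. Choosing a basis among the vectors $\bm b_\phi$ gives $\bm x_0$ with $\E[\phi\mid\Fcal_0]=\bm x_0\bm b_\phi$, which proves the first two claims.

The map has at most $N$ nonzero singular values, none larger than one. Hence the joint law of past and future has a density $k$ with respect to the product of the marginals, and $\int k^2\leq N$. Jensen's inequality gives $\int k\log k\leq\log N$.
\end{proof}

We say that $Y$ has \emph{full support} if, almost surely, $p_t(w)>0$ for almost every word $w$ of each length.

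\subsection{Information across a gap}

For integers $u,v,i\geq0$, define
\[
  Q(u,v)=I(\Fcal_{-u};Y_{>v}\mid Y_{(0,v]}),
  \qquad
  q_i=Q(0,2^i)+Q(2^i,0)+Q(2^i,2^i).
\]
In $Q(u,v)$, past and future are separated by $u$ unobserved values followed by $v$ observed ones.

\begin{lemma}\label{lem:Q}
The function $Q$ is nonincreasing in each argument, and $\sum_{i\geq0}(q_i-q_{i+s})\leq3s\log N$ for $s\geq1$. For each $i\geq0$ and $g=2^i$, there is an integer $u_i\in[g,2g]$ such that
\begin{equation}\label{eq:good-gap}
  Q(u_i-\ell,0)-Q(u_i,0)+Q(0,2g)-Q(0,2g+\ell)
  \leq\frac{2\ell}{g}(q_i-q_{i+1}),
  \qquad 0\leq\ell\leq g/2.
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity follows from the chain rule. Since $Q(0,0)\leq\log N$, the sum telescopes to at most $3s\log N$.

Put $d=Q(g,0)-Q(2g,0)$, and let $u_i$ be the largest maximizer of $Q(u,0)+2ud/g$ on $[g,2g]$. Comparison with $u=2g$ shows that $u_i\geq3g/2$. Hence $Q(u_i-\ell,0)-Q(u_i,0)\leq2\ell d/g$. Next, the differences
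\[
  Q(0,v)-Q(0,v+1)=I(\Fcal_0;Y_{v+1}\mid Y_{(0,v]})
\]
are nonincreasing in $v$, by stationarity and the chain rule. Therefore $Q(0,2g)-Q(0,2g+\ell)\leq(\ell/g)\{Q(0,g)-Q(0,2g)\}$.
\end{proof}

We shall need information restricted to an event. For a $\sigma$-field $\Ccal$ and $E\in\Ccal$, let $I_E(U;V\mid\Ccal)$ be $\Pr(E)$ times the conditional information computed under $\Pr(\cdot\mid E)$. For $\Acal\subset\Bcal$, put
\[
  \Delta(V;\Acal,\Bcal)=D\bigl(\Law(V\mid\Bcal)\,\big\|\,\Law(V\mid\Acal)\bigr).
\]
This nonnegative random variable has mean $I(\Bcal;V\mid\Acal)$.

\begin{lemma}\label{lem:restricted}
If $E\in\Ccal$, $\Acal\subset\Ccal$ and $\Ccal\vee\sigma(U)\subset\Bcal$, then $I_E(U;V\mid\Ccal)\leq\E[\ind_E\,\Delta(V;\Acal,\Bcal)]$.
\end{lemma}

\begin{proof}
Apply the chain rule for relative entropy along $\Acal\subset\Ccal\subset\Ccal\vee\sigma(U)\subset\Bcal$. Because $E\in\Ccal$, the right side is a sum of three nonnegative terms, and the middle one is the left side.
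\end{proof}

\section{Dependence across scales}\label{sec:scales}

In this section and the next, $Y$ has order $N$ and full support. We attach a dependence coefficient to each dyadic scale and prove that few of these coefficients can be large. The proof builds matrices of increasing size that factor through $\R^N$ and are close to the identity.

\subsection{A local dependence coefficient}

Fix a cut $c\in\Z$ and integers $i\geq0$, $j\geq i+4$. With $g=2^i$ and $t=c+2g$, define
\begin{equation}\label{eq:layout}
  K_1=(c,t],\qquad K_2=(t,t+u_i],\qquad K_3=(t+u_i,c+8g],
  \qquad O=(t+u_i,c+2^{j+1}].
\end{equation}
Let $\mu=\Law(Y_O\mid\Fcal_t)$. For $\Kcal\subset\Fcal_t$, put
\[
  \beta(\Kcal)=\E\bigl[\,\|\mu-\Law(Y_O\mid\Kcal)\|\bigm|\Kcal\bigr].
\]
Conditionally on $\Kcal$, this is the total variation distance between the joint law of $(Y_{\leq t},Y_O)$ and the product of its marginals. Finally, set
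\[
  \Hcal_{j,i}=\Fcal_{c-2^j}\vee\sigma(Y_{K_1}),
  \qquad
  \beta_{j,i}=\beta(\Hcal_{j,i}).
\]
Thus $\beta_{j,i}$ measures the influence of the $2^j$ values before the cut on $Y_O$, given the earlier past and $Y_{K_1}$, with $Y_{K_2}$ unobserved. Its law does not depend on $c$.

For every $\Kcal$-measurable random law $\nu$, convexity and the triangle inequality give
\begin{equation}\label{eq:centre}
  \beta(\Kcal)\leq2\,\E\bigl[\,\|\mu-\nu\|\bigm|\Kcal\bigr].
\end{equation}
Decreasing $j$ enlarges $\Hcal_{j,i}$ and shrinks $O$. Therefore, at a common cut,
\begin{equation}\label{eq:hereditary}
  \E[\beta_{j',i}\mid\Hcal_{j,i}]\leq2\beta_{j,i},
  \qquad i+4\leq j'\leq j.
\end{equation}

\subsection{Frames}

For an $n\times n$ matrix, write $|\bm M|=\{\operatorname{tr}(\bm M\bm M^\top)/n\}^{1/2}$. In the rest of this section, auxiliary random variables independent of $Y$ are adjoined to all $\sigma$-fields.

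\begin{definition}[Frame]\label{def:frame}
A frame of size $n$ on $(s,s']$ is a pair of $\Fcal_s$-measurable matrices $\bm L\in\R^{n\times N}$ and $\bm R\in\R^{N\times n}$ such that
\begin{equation}\label{eq:frame}
  \int\bigl|\bm L\bm T(w)\bm R-p_s(w)\bm I_n\bigr|\dd w\leq\frac18,
\end{equation}
where $w$ ranges over words of length $s'-s$. The size may be $\Fcal_s$-measurable, and the frame may be defined only on an event in $\Fcal_s$.
\end{definition}

By full support, the matrices
\[
  \bm M_a=\frac{\bm L\,\bm T(Y_{(s,a]})\,\overline{\bm T}^{\,s'-a}\bm R}{p_s(Y_{(s,a]})},
  \qquad s\leq a\leq s',
\]
form a martingale, and \eqref{eq:frame} says that $\E[\,|\bm M_{s'}-\bm I_n|\mid\Fcal_s]\leq1/8$. The frame is \emph{intact} at time $a$ if $|\bm M_r-\bm I_n|\leq1/4$ for all $s\leq r\leq a$. Put $\psi(d)=\min(d,d^2)$.

\begin{lemma}\label{lem:frame}
A frame has size at most $2N$, and it is intact at $s'$ with conditional probability at least $1/2$ given $\Fcal_s$. For disjoint intervals $(a_r,a_r']\subset(s,s']$,
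\begin{equation}\label{eq:energy}
  \sum_r\E\bigl[\ind_{\{\text{intact at }a_r\}}\,
  \psi(|\bm M_{a_r'}-\bm M_{a_r}|)\bigm|\Fcal_s\bigr]\leq C.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\bm M_s$ has rank at most $N$, so $1-N/n\leq|\bm M_s-\bm I_n|^2\leq1/64$. The second claim is Doob's maximal inequality.

For \eqref{eq:energy}, consider the convex function $\Psi(\bm M)=(1+|\bm M-\bm I_n|^2)^{1/2}$. Its Hessian is bounded below by a positive absolute constant on $|\bm M-\bm I_n|\leq5/4$. Hence, whenever $|\bm M-\bm I_n|\leq1/4$,
\[
  \Psi(\bm M')-\Psi(\bm M)-\langle\nabla\Psi(\bm M),\bm M'-\bm M\rangle
  \geq\psi(|\bm M'-\bm M|)/C.
\]
Along the martingale the linear terms have mean zero, and the total expected increase of $\Psi$ is at most $1/8$.
\end{proof}

We now show that dependence enlarges a frame. Keep the notation \eqref{eq:layout}, put $a=c-2^j$ and $a'=a+2^{j+2}$, and let $1\leq\ell\leq g/2$. Consider a frame of size $n$ on an interval $(s,s']\supset(a,a']$, intact at $a$. Define the $\Fcal_t$-measurable errors
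\begin{align*}
  e_1&=\E\bigl[\,|\bm M_{a'}-\bm M_a|\bigm|\Fcal_t\bigr],\\
  e_2&=\E\bigl[\,\|\Law(Y_O\mid\Fcal_{t+\ell})-\mu\|\bigm|\Fcal_t\bigr],\\
  e_3&=\|\Law(Y_{(t,t+\ell]}\mid\Fcal_t)-\Law(Y_{(t,t+\ell]}\mid Y_{K_1})\|.
\end{align*}

\begin{lemma}[Enlargement]\label{lem:enlarge}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $0<\delta<1$, and let $\mathcal R$ be the event that $e_1,e_2,e_3\leq c_0\delta$. On
\begin{equation}\label{eq:birth}
  \mathcal R\cap\{\beta_{j,i}>\delta\}\cap\{\Pr(\mathcal R^c\mid\Hcal_{j,i})\leq\delta/4\},
\end{equation}
one can construct a frame of size at least $3n/2$ on $(t,t+\ell]$.
\end{lemma}

\begin{proof}
Draw a second path up to time $t$ from the conditional law given $\Hcal_{j,i}$, and mark its quantities with a tilde. It agrees with the actual path up to $a$ and on $K_1$. Applying \eqref{eq:centre} to the second path, with $\mu$ held fixed, shows that $\|\widetilde\mu-\mu\|$ has mean greater than $\delta/2$. It is therefore at least $\delta/4$ with probability greater than $\delta/4$. On \eqref{eq:birth}, we may thus condition the second path to lie in $\mathcal R$ and to satisfy $\|\widetilde\mu-\mu\|\geq\delta/4$. Let $G$ be the set where $\mu$ has larger density than $\widetilde\mu$, and put $m=\mu(G)$, $\widetilde m=\widetilde\mu(G)$. Then $m-\widetilde m\geq\delta/4$.

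Define
\[
  \bm L_t=\frac{\bm L\bm T(Y_{(s,t]})}{p_s(Y_{(s,t]})},
  \qquad
  \bm R_0=\int\bm T(v)\bm R\dd v,
  \qquad
  \bm R_1=\int\ind_G(v_O)\bm T(v)\bm R\dd v,
\]
where $v$ ranges over words indexed by $(t+\ell,s']$. For almost every word $w$ of length $\ell$,
\[
  \bm L_t\bm T(w)\bm R_0=p_t(w)\,\E_w[\bm M_{a'}],
  \qquad
  \bm L_t\bm T(w)\bm R_1=p_t(w)\,\E_w[\ind_G(Y_O)\bm M_{a'}],
\]
where $\E_w$ is expectation given $\Fcal_t$ and $Y_{(t,t+\ell]}=w$. The same identities hold for the second path. After integration over $w$, replacing $\bm M_{a'}$ by $\bm M_a$ changes each expression by at most $e_1$. Replacing $\E_w[\ind_G(Y_O)]$ by $m$ then costs at most $|\bm M_a|e_2$. Also $\int|p_t-\widetilde p_t|\dd w\leq2(e_3+\widetilde e_3)$, because the paths agree on $K_1$. Consequently,
\begin{equation}\label{eq:block}
  \int\left|
  \begin{pmatrix}\bm L_t\\ \widetilde{\bm L}_t\end{pmatrix}
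  \bm T(w)
  \begin{pmatrix}\bm R_0&\bm R_1\end{pmatrix}
  -p_t(w)\begin{pmatrix}1&m\\1&\widetilde m\end{pmatrix}\otimes\bm M_a
  \right|\dd w\leq Cc_0\delta.
\end{equation}

Since $|\bm M_a-\bm I_n|\leq1/4$, at least $3n/4$ singular values of $\bm M_a$ are at least $1/2$. Both singular values of the $2\times2$ matrix are at least $\delta/8$. The Kronecker product therefore has $n'\geq3n/2$ singular values that are at least $\delta/16$. Multiplication on the left and right by matrices of operator norms at most $1$ and $16/\delta$ turns it into $\bm I_{n'}$. The same multiplication turns \eqref{eq:block} into \eqref{eq:frame} when $c_0$ is small enough.
\end{proof}

\subsection{Counting the dependent scales}

The new frame satisfies the same bound \eqref{eq:frame} as the old one. Errors therefore do not accumulate when Lemma~\ref{lem:enlarge} is iterated, and the separation needed between successive scales does not depend on $N$.

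\begin{theorem}[Scale count]\label{thm:count}
Let $Y$ be stationary, of order $N$ and of full support. For all integers $4\leq s\leq r$,
\[
  \sum_{j\geq s}\Pr(\beta_{j,j-s}>2^{-r})\leq Cr\log N.
\]
\end{theorem}

\begin{proof}
Put $\delta=2^{-r}$ and $\Lambda=\delta^{-3}$. The terms with $j<8r$ contribute at most $8r$. It suffices to bound by $C\log N$ the sum over any finite progression $j_1>\cdots>j_m\geq8r$ with difference $8r$.

We place the scales in nested random windows $W_b=(a_b,a_b+2^{j_b+2}]$, starting from $a_1=0$. At stage $b$, use \eqref{eq:layout} with $j=j_b$, $i=i_b=j_b-s$ and $c=a_b+2^{j_b}$, and call the resulting time $t_b$. Put $\ell_b=2^{j_b-5r+2}$, so that $\ell_b\leq2^{i_b}/\Lambda$. The interval $(t_b,t_b+\ell_b]$ consists of $\Lambda$ blocks of length $2^{j_b-8r+2}$. Let $W_{b+1}$ be one of them, chosen uniformly and independently of everything else. The locations are independent of $Y$, so each $\beta_{j_b,i_b}$ has its stationary law.

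Start with the frame $(\bm x_0,\bm1)$ on $W_1$. It has size one and its martingale is constant. At stage $b$, take a largest frame among those constructed so far that are intact at $a_b$, and let $\mathcal R_b$ be the corresponding event of Lemma~\ref{lem:enlarge}. On the event \eqref{eq:birth}, construct a new frame on $(t_b,t_b+\ell_b]$. This interval contains all later windows.

Let $B$ be the number of new frames. Among those that stay intact to the end, each is at least $3/2$ times as large as its predecessor. By Lemma~\ref{lem:frame}, there are at most $\log_{3/2}(2N)$ of them, and their expected number is at least $\E[B]/2$. Hence
\begin{equation}\label{eq:births}
  \E[B]\leq C\log N.
\end{equation}

It remains to estimate the errors. Write $\varepsilon=c_0\delta$ and $d=|\bm M_{a'}-\bm M_a|$. Since $d\leq\psi(d)+\psi(d)^{1/2}$, the inequality $e_1>\varepsilon$ implies $\E[\psi(d)\mid\Fcal_t]\geq\varepsilon^2/4$. A frame constructed at stage $b'<b$ does not depend on the later locations, and $W_b$ is uniform among $\Lambda^{b-b'}$ disjoint subintervals of its domain. Markov's inequality and \eqref{eq:energy} give
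\[
  \sum_b\Pr(e_1>\varepsilon\text{ at stage }b)
  \leq C\varepsilon^{-2}\,\E[B]\sum_{k\geq1}\Lambda^{-k}.
\]
By Pinsker's inequality, $\E[e_2^2]+\E[e_3^2]$ is at most the left side of \eqref{eq:good-gap}, and hence at most $2(q_{i_b}-q_{i_b+1})/\Lambda$. Together with \eqref{eq:births}, these estimates yield $\sum_b\Pr(\mathcal R_b^c)\leq C\delta\log N$. Finally, \eqref{eq:birth} and Markov's inequality give
\[
  \sum_b\Pr(\beta_{j_b,i_b}>\delta)
  \leq\E[B]+\Bigl(1+\frac4\delta\Bigr)\sum_b\Pr(\mathcal R_b^c)
  \leq C\log N.\qedhere
\]
\end{proof}

\section{Entropy of long sums}\label{sec:entropy}

This section bounds the entropy of a long sum by halving it repeatedly. The number of halvings is unbounded, so the loss must be summable over scales. At each cut we condition on a short buffer, whose length is chosen from the observed values so that the two sides are nearly independent.

Fix a measurable function $f$ with $\E[f(Y_0)^2]<\infty$, a number $\sigma>0$, and independent standard normal variables $\gamma_t$, independent of $Y$. For finite $J\subset\Z$, put
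\[
  S_J=\sum_{t\in J}\{f(Y_t)+\sigma\gamma_t\},
  \qquad
  H_n=h\bigl(S_{(0,n]}\bigm|Y_{\Z\setminus(0,n]}\bigr).
\]
The Gaussian terms make all entropies below finite, and all conditional densities smooth and positive. Let $\hb(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$, and note that $\hb(\lambda)\leq2\sqrt\lambda$.

\subsection{An entropy inequality for two dependent blocks}

The next lemma is Rioul's transport proof of the entropy power inequality \cite{Rioul}, with the terms caused by dependence retained. Entropy inequalities for dependent block sums go back to Carlen and Soffer \cite{CS}. The \emph{normal score} of a variable $A$ given a $\sigma$-field is $\Phi^{-1}(F(A))$, where $F$ is the conditional distribution function of $A$ and $\Phi$ is the standard normal one.

\begin{lemma}\label{lem:epi}
Let $A=S_J$ and $B=S_{J'}$ for disjoint nonempty sets $J,J'$, and let $\Gcal_A,\Gcal_B\subset\Gcal\subset\sigma(Y)$. Let $\xi$ and $\eta$ be the normal scores of $A$ given $\Gcal_A$ and of $B$ given $\Gcal_B$. For $0<\lambda<1$,
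\begin{align*}
  2h(A+B\mid\Gcal)\geq{}&2\lambda h(A\mid B,\Gcal)+2(1-\lambda)h(B\mid A,\Gcal)+\hb(\lambda)\\
  &-2I(A;\Gcal\mid\Gcal_A)-2I(B;\Gcal\mid\Gcal_B)-|\E[\xi\eta]|.
\end{align*}
The same holds conditionally on any event in $\Gcal_A\cap\Gcal_B$.
\end{lemma}

\begin{proof}
Write $A=T(\xi)$ and $B=U(\eta)$, where $T$ and $U$ are $\Gcal$-measurable increasing diffeomorphisms, and put $h_*=\frac12\log(2\pi\e)$. Change of variables gives
\[
  \E\log T'(\xi)=h(A\mid\Gcal_A)-h_*,
  \qquad
  \E\log U'(\eta)=h(B\mid\Gcal_B)-h_*,
\]
and $h(\xi,\eta\mid\Gcal)=2h_*-\mathcal I$, where $\mathcal I=I(A;\Gcal\mid\Gcal_A)+I(B;\Gcal\mid\Gcal_B)+I(A;B\mid\Gcal)$.

Rotate to $\zeta=\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,\eta$ and $\zeta'=-\sqrt{1-\lambda}\,\xi+\sqrt\lambda\,\eta$. Since $\E[\zeta'^2]\leq1+|\E[\xi\eta]|$,
\[
  h(\zeta\mid\zeta',\Gcal)=h(\xi,\eta\mid\Gcal)-h(\zeta'\mid\Gcal)
  \geq h_*-\mathcal I-\tfrac12|\E[\xi\eta]|.
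\]
Given $\zeta'$ and $\Gcal$, the sum $A+B$ is an increasing function of $\zeta$ with derivative $\sqrt\lambda\,T'+\sqrt{1-\lambda}\,U'$. By concavity, the logarithm of this derivative is at least $\lambda\log T'+(1-\lambda)\log U'+\hb(\lambda)/2$. Therefore
\[
  h(A+B\mid\Gcal)\geq\lambda h(A\mid\Gcal_A)+(1-\lambda)h(B\mid\Gcal_B)
  +\tfrac12\hb(\lambda)-\mathcal I-\tfrac12|\E[\xi\eta]|.
\]
Now use $h(A\mid\Gcal_A)\geq h(A\mid B,\Gcal)+I(A;B\mid\Gcal)$ and its counterpart for $B$. The term $I(A;B\mid\Gcal)$ cancels. The argument is unchanged after conditioning on an event in $\Gcal_A\cap\Gcal_B$.
\end{proof}

\subsection{Choosing the buffer}

Fix a cut $c$. The \emph{levels} at scale $j$ are the numbers $k\in\{16,64,256,\ldots\}$ with $2k\leq j$. Level $k$ \emph{passes} if
\[
  \beta_{j,i'}\leq2^{-4k}\qquad\text{for all }j-2k\leq i'\leq j-k,
\]
and it \emph{fails} otherwise. Let $F_{j,k}$ be the event that all levels larger than $k$ fail, and let $G_{j,k}\subset F_{j,k}$ be the event that, in addition, level $k$ passes. Since $\Hcal_{j,i}$ increases with $i$,
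\[
  F_{j,k}\in\Hcal_{j,j-2k},\qquad G_{j,k}\in\Hcal_{j,j-k}.
\]
On $G_{j,k}$ we shall use the buffer $K_1\cup K_2\cup K_3$ with $i=j-k$.

Each use of a buffer costs information at the scale $i$, so the same $i$ must not be charged for many values of $j$. To prevent this, let $Z_{j,k}$ be the indicator that
\[
  \beta_{j',i'}>2^{-k}\qquad\text{for some }j-k+16\leq j'\leq j
  \text{ and }j-2k\leq i'\leq j-k,
\]
all coefficients being taken at the cut $c$. This indicator is measurable with respect to $\Hcal_{j-k+16,\,j-k}$.

\begin{lemma}\label{lem:buffer}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $k$, both $\sum_j\Pr(\text{level }k\text{ fails at scale }j)$ and $\sum_j\Pr(F_{j,k})$ are at most $Ck^2\log N$.
\item $\Pr(G_{j,k},\,Z_{j,k}=1)\leq4^{-k}\Pr(F_{j,k})$.
\item For each $i$, at most two of the events $G_{i+k,k}\cap\{Z_{i+k,k}=0\}$ occur simultaneously.
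\end{enumerate}
\end{lemma}

\begin{proof}
For the first sum in (i), apply Theorem~\ref{thm:count} with $r=4k$ and $k\leq s\leq2k$. For the second, $F_{j,k}$ implies that level $4k$ fails, except at the $6k$ scales where $k$ is the largest level.

For (ii), fix a pair $(j',i')$ in the definition of $Z_{j,k}$. The event $F_{j,k}\cap\{\beta_{j,i'}\leq2^{-4k}\}$ contains $G_{j,k}$ and lies in $\Hcal_{j,i'}$. By \eqref{eq:hereditary}, its intersection with $\{\beta_{j',i'}>2^{-k}\}$ has probability at most $2^{1-3k}\Pr(F_{j,k})$. There are at most $k(k+1)\leq2^{k-1}$ pairs.

For (iii), suppose that the events for $k$ and $k'$ both occur, with $k\geq16k'$. Since $k\leq i$, the number $4k'$ is a level at scale $j'=i+k'$, and it fails there. Thus $\beta_{j',i'}>2^{-16k'}\geq2^{-k}$ for some $i'\in[i-7k',i-3k']\subset[i-k,i]$. This gives $Z_{i+k,k}=1$, a contradiction.
\end{proof}

\subsection{Entropy growth}

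\begin{theorem}[Entropy growth]\label{thm:entropy}
Let $Y$ be stationary, of order $N$ and of full support. For every $f$ with $\E[f(Y_0)^2]<\infty$, every $\sigma>0$ and every $n\geq1$,
\[
  H_n\geq H_1+\tfrac12\log n-C\log N.
\]
\end{theorem}

\begin{proof}
Conditioning reduces entropy, so $H_n$ is nondecreasing and we may assume that $n$ is a power of two.

\smallskip
\emph{Random partitions.}
For a finite set $J$, let $v(J)$ be twice the entropy of $\Law(S_J\mid Y_{J^c})$, minus $\log|J|$. This is an integrable function of $Y_{J^c}$. For a random partition $\Pi$ of $(0,n]$, put
\[
  V(\Pi)=\E\sum_{J\in\Pi}\frac{|J|}{n}\,v(J).
\]
The trivial partition has value $2H_n-\log n$, and the partition into singletons has value $2H_1$. We pass from the first to the second by splitting parts, and show that the total increase of $V$, called the cost, is at most $C\log N$.

Suppose that $J$ is split into two sets with proportions $\lambda$ and $1-\lambda$ on an event $E\in\sigma(Y_{J^c})$. Because conditioning reduces entropy, this costs at most
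\begin{equation}\label{eq:plain}
  \frac{|J|}{n}\Pr(E)\,\hb(\lambda).
\end{equation}
We call a split estimated in this way \emph{plain}.

A \emph{part of generation $j$} is an interval $J=(a+\tau,b]$, where $a\in2^{j+1}\Z$, $b=a+2^{j+1}$, and $\tau$ is zero or an integer power of two in $[1,2^{j-1}]$. We process generations in decreasing order, maintaining the property that the event that $J$ occurs as a part belongs to $\Fcal_{a+\tau}$. Put $c=a+2^j$ and $J_A=(a+\tau,c]$.

If $j<32$, split $J$ plainly at $c$. These generations cost at most $32\log2$ in total. If $j\geq32$, split off the dyadic intervals
\[
  (c,c+1],\quad(c+1,c+2],\quad(c+2,c+4],\quad\ldots
\]
one at a time by plain splits. Once $(c,c+2^{j-k+1}]$ has been removed, the outcome of level $k$ is determined by values outside the remaining set. At the first level $k$ that passes, continue up to $c+2^{j-k+3}$, and then split the remainder into $J_A$ and $J_B=(c+2^{j-k+3},b]$. We call this the \emph{main} split. If every level fails, stop at $c+2^{j-15}$ and separate the two remaining intervals by a plain split.

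All resulting intervals are singletons or parts of lower generation. The interval $J_A$ arises whenever $J$ does, and the occurrence of every other one is decided by values to its left. The required measurability is therefore preserved.

For each $a$, at most one value of $\tau$ occurs. There are $n/2^{j+1}$ values of $a$, each with weight at most $2^{j+1}/n$. It is thus enough to bound the cost for one $a$, without this weight, by a quantity independent of $a$. By \eqref{eq:plain}, the plain splits at generation $j$ cost at most
\begin{equation}\label{eq:plain-total}
  C\sum_kk2^{-k}\Pr(F_{j,k})+C\Pr(\text{level $16$ fails at scale }j).
\end{equation}
By Lemma~\ref{lem:buffer}(i), the sum of \eqref{eq:plain-total} over $j$ is at most $C\log N$.

\smallskip
\emph{The main split.}
Fix $j$, $a$, $\tau$ and $k$. Put $i=j-k$, use the notation \eqref{eq:layout}, and write $b'=c+2^{j+1}$ and $Z=Z_{j,k}$. Let $E$ be the event that $J$ occurs and $G_{j,k}$ holds, and put $E^0=E\cap\{Z=0\}$ and $\rho=\Pr(Z=1\mid E)$. Define
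\begin{gather*}
  \Kcal_0=\Fcal_{a+\tau}\vee\sigma(Y_{K_1}),
  \qquad
  \Gcal_A=\Kcal_0\vee\sigma(Z),\\
  \Gcal_B=\Gcal_A\vee\sigma(Y_{K_3},Y_{(b,b']}),
  \qquad
  \Gcal=\Gcal_A\vee\sigma(Y_{K_2},Y_{K_3},Y_{>b}).
\end{gather*}
Then $E\in\Kcal_0$, and $\Gcal$ is generated by $Z$ and the values outside $J_A\cup J_B$.

Let $A=S_{J_A}$, $B=S_{J_B}$ and $\lambda=|J_A|/(|J_A|+|J_B|)$. Conditioning on $Z$ can only decrease the entropy of $A+B$. On $E^0$ apply Lemma~\ref{lem:epi}. On $E\setminus E^0$ use the fact that $h(A+B\mid\Gcal)$ dominates both $h(A\mid B,\Gcal)$ and $h(B\mid A,\Gcal)$. Finally, under $\Pr(\cdot\mid E)$,
\[
  h(A\mid B,\Gcal)\geq h(A\mid Y_{J_A^c},Z)\geq h(A\mid Y_{J_A^c})-\hb(\rho),
\]
and likewise for $B$. The term $\hb(\lambda)$ in Lemma~\ref{lem:epi} cancels the change in $\log|J|$. The main split therefore costs at most
\begin{equation}\label{eq:main-cost}
  C\Pr(E)\sqrt\rho+|\E[\ind_{E^0}\xi\eta]|
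  +2I_{E^0}(Y_{J_A};\Gcal\mid\Gcal_A)+2I_{E^0}(Y_{J_B};\Gcal\mid\Gcal_B).
\end{equation}

The events $E$ are disjoint for different $\tau$. By Cauchy--Schwarz and Lemma~\ref{lem:buffer}(ii),
\begin{equation}\label{eq:label}
  \sum_\tau\Pr(E)\sqrt\rho\leq2^{-k}\Pr(F_{j,k}).
\end{equation}
Given $\Gcal_A$, both $\xi$ and $\eta$ are standard normal. Apart from independent Gaussian terms, the first is a function of $Y_{\leq t}$ and the second is a function of $Y_O$. Coupling their joint law with the product law and applying Cauchy--Schwarz gives $|\E[\xi\eta\mid\Gcal_A]|\leq4\beta(\Gcal_A)^{1/2}$. Since $\Hcal_{j,i}\subset\Gcal_A\subset\Fcal_t$, inequality \eqref{eq:centre} yields
\[
  \sum_\tau\E[\ind_E\,\beta(\Gcal_A)]
  \leq2\,\E[\ind_{G_{j,k}}\beta_{j,i}]\leq2^{1-4k}\Pr(F_{j,k}).
\]
The first two terms of \eqref{eq:main-cost} thus sum over $\tau$ to at most $C2^{-k}\Pr(F_{j,k})$. By Lemma~\ref{lem:buffer}(i), their total is at most $C\log N$.

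\smallskip
\emph{The information terms.}
Define
\begin{align*}
  \Delta_1&=\Delta\bigl(Y_{K_2\cup K_3};\ \sigma(Y_{K_1}),\ \Fcal_t\bigr),\\
  \Delta_2&=\Delta\bigl(Y_{K_2};\ \sigma(Y_{K_1\cup K_3}),\
     \Fcal_{c-g}\vee\sigma(Y_{K_1\cup K_3},Y_{>c+8g})\bigr),\\
  \Delta_3&=\Delta\bigl(Y_{>b};\ \Fcal_a,\ \Fcal_{c+2^{j-1}}\bigr),\\
  \Delta_4&=\Delta\bigl(Y_{>b'};\ \Fcal_a\vee\sigma(Y_{(b,b']}),\
     \Fcal_{c-2^{j-1}}\vee\sigma(Y_{(c,b']})\bigr).
\end{align*}
At a fixed cut, $\Delta_1$ and $\Delta_2$ depend only on $i$, while $\Delta_3$ and $\Delta_4$ depend only on $j$.

Pass from $\Gcal_A$ to $\Gcal$ by revealing first $Y_{K_2\cup K_3}$ and then $Y_{>b}$. Pass from $\Gcal_B$ to $\Gcal$ by revealing first $Y_{K_2}$ and then $Y_{>b'}$. The chain rule and Lemma~\ref{lem:restricted} give
\begin{align*}
  I_{E^0}(Y_{J_A};\Gcal\mid\Gcal_A)&\leq\E[\ind_{E^0}\Delta_1]+\E[\ind_E\Delta_3],\\
  I_{E^0}(Y_{J_B};\Gcal\mid\Gcal_B)&\leq\E[\ind_{E^0}\Delta_2]+\E[\ind_E\Delta_4]+\Pr(E)\hb(\rho).
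\end{align*}
For $\Delta_2$ we used $\Gcal_A\subset\Fcal_{c-g}\vee\sigma(Y_{K_1})$. For $\Delta_4$ we first enlarged $E^0$ to $E$ and removed $Z$ from the conditioning. This accounts for the term $\Pr(E)\hb(\rho)$, which is covered by \eqref{eq:label}.

We next compute the means. Directly from the definition of $Q$,
\[
  \E\Delta_1=Q(0,2g)-Q(0,8g),
  \qquad
  \E\Delta_3=Q(2^{j-1},0)-Q(2^{j+1},0).
\]
The chain rule gives
\begin{align*}
  \E\Delta_2
  &\leq I(\Fcal_{c-g};Y_{K_2\cup K_3}\mid Y_{K_1})
     +I(Y_{K_1\cup K_2};Y_{>c+8g}\mid\Fcal_{c-g},Y_{K_3})\\
  &\leq\E\Delta_1+Q(0,|K_3|)-Q(0,8g)+Q(g,8g)-Q(3g+u_i,|K_3|),\\
  \E\Delta_4
  &=Q(0,2^j)-Q(0,2^{j+1})+Q(2^{j-1},2^{j+1})-Q(2^{j+1},2^j).
\end{align*}
Both $|K_3|$ and $3g+u_i$ lie in $[g,8g]$. By the monotonicity of $Q$,
\[
  \E[\Delta_1+\Delta_2]\leq3(q_i-q_{i+3}),
  \qquad
  \E[\Delta_3+\Delta_4]\leq q_{j-1}-q_{j+1}.
\]

For fixed $j$, the events $E$ are disjoint over $\tau$ and $k$. The terms involving $\Delta_3$ and $\Delta_4$ therefore sum to at most $\sum_j(q_{j-1}-q_{j+1})$. For $\Delta_1$ and $\Delta_2$, first sum over $\tau$, using $E^0\subset G_{j,k}\cap\{Z_{j,k}=0\}$. By stationarity, we may then move the cut to $0$ in every term. Grouping the terms by $i=j-k$ and applying Lemma~\ref{lem:buffer}(iii) bounds their sum by $6\sum_i(q_i-q_{i+3})$. Both bounds are at most $C\log N$ by Lemma~\ref{lem:Q}.

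The total cost is at most $C\log N$, that is, $2H_1-(2H_n-\log n)\leq C\log N$.
\end{proof}

\section{Large-order behavior}\label{sec:large}

We now return to arrival processes. Applying Theorem~\ref{thm:entropy} directly to the intervals would give a poor bound when many of them are very short, since $H_1$ could then be very negative. We avoid this by cutting the intervals at independent Poisson times, which does not increase the order.

\subsection{Subdividing the intervals}

The first lemma is the martingale decomposition of Gordin \cite{Gordin}, which is elementary in finite dimension.

\begin{lemma}\label{lem:gordin}
For a stationary mean-one RAP, the limit \eqref{eq:idi} exists in $[0,\infty]$. If it is finite, then
\[
  X_k-1=m_k+\Gamma_{k-1}-\Gamma_k,
\]
where $(\Gamma_k)$ is bounded, stationary and adapted, and $(m_k)$ is a stationary martingale difference sequence with $\E[m_k^2]=\IDI(X)$.
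\end{lemma}

\begin{proof}
Let $\mathcal V$ be the range of the map in Proposition~\ref{prop:state}, applied to $X$. It is finite-dimensional, and it consists of bounded variables because bounded functions are dense in $L^2$. With $\theta$ the shift, $Ku=\E[u\circ\theta\mid\Fcal_0]$ is an $L^2$ contraction of $\mathcal V$. Hence
\[
  \E[X_1-1\mid\Fcal_0]=u_*+\Gamma_0-K\Gamma_0
\]
for some $u_*,\Gamma_0\in\mathcal V$ with $Ku_*=u_*$. It follows that $\E[X_1+\cdots+X_n-n\mid\Fcal_0]=nu_*+O(1)$. If $u_*\neq0$, the limit is infinite. Otherwise, put $\Gamma_k=\Gamma_0\circ\theta^k$. Then $m_k=X_k-1+\Gamma_k-\Gamma_{k-1}$ has conditional mean zero, and the limit equals $\E[m_k^2]$.
\end{proof}

\begin{proposition}\label{prop:pieces}
Let $X$ be a stationary mean-one RAP of order $N$ with $\IDI(X)<\infty$. There is a stationary sequence $Y_t=(L_t,\epsilon_t)\in(0,\infty)\times\{0,1\}$, of order $N$ and full support, such that
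\begin{enumerate}[label=\textup{(\roman*)}]
\item $\limsup_n n^{-1}\Var\sum_{t=1}^n(L_t-\epsilon_t)\leq\IDI(X)/2$;
\item $\Pr(L_0\geq1/4)\geq1/32$;
\item given $(Y_t)_{t\neq0}$, the density of $L_0$ at $z$ is at most $N/z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Cut each interval at the points of an independent unit-rate Poisson process. An interval has two pieces on average. Weight the law by half the number of pieces of interval $0$, and give one of these pieces, chosen uniformly, the index $1$. This is the usual stationary version of the sequence of pieces. Let $L_t$ be the length of piece $t$, and let $\epsilon_t=1$ if it ends with an arrival. Then $Y$ has the representation
\[
  \bm T(z,0)=\e^{(\bm A-\bm I)z},
  \qquad
  \bm T(z,1)=\e^{(\bm A-\bm I)z}\bm D,
\]
with initial vector $\widehat{\bm\alpha}=\frac12\bm\alpha\sum_{r\geq0}(\bm I-\bm A)^{-r}=\frac12\bm\alpha(\bm I-\bm A^{-1})$.

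If $\bm u\bm1>0$, neither $\bm u\e^{\bm Az}\bm1$ nor its negative derivative $\bm u\e^{\bm Az}\bm D\bm1$ vanishes identically. Both functions are analytic, so they have isolated zeros. Full support follows by induction on the length of the word.

For (i), let $\nu\geq0$ be the index of the interval containing piece $n$. By Lemma~\ref{lem:gordin},
\[
  \Bigl|\sum_{t=1}^n(L_t-\epsilon_t)-\sum_{k=1}^\nu m_k\Bigr|
  \leq X_0+X_\nu+2+2\sup_k|\Gamma_k|.
\]
The right side is bounded in $L^2$, because $X_\nu$ and $X_0$ have the same law. The weight involves only interval $0$, so $m_1,m_2,\ldots$ remain martingale differences. The event $\{k\leq\nu\}$ is determined by the pieces preceding interval $k$. Therefore
\[
  \E\Bigl(\sum_{k=1}^\nu m_k\Bigr)^2=\E\sum_{k=1}^\nu m_k^2
  \leq n\,\E\bigl[m_0^2\,\ind_{\{\text{piece $1$ starts its interval}\}}\bigr]
  =\frac n2\IDI(X).
\]
The inequality assigns each interval to its first piece and uses stationarity.

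For (ii), we have $\E[L_0]=1/2$ and $\Pr(L_0>z)=\e^{-z}\widehat{\bm\alpha}\e^{\bm Az}\bm1\leq\e^{-z}$. Thus $\E[L_0^2]\leq2$, and the Paley--Zygmund inequality applies.

For (iii), condition first on $\epsilon_0$ and finitely many other pieces. The density of $L_0$ then has the form $\varphi(z)=\bm u\e^{(\bm A-\bm I)z}\bm w$, so its left translates span a subspace of $L^1(0,\infty)$ of dimension at most $N$. We use a pointwise estimate for shift-invariant spaces in the spirit of \cite{BE}. An Auerbach basis $(\varphi_r)$ of the subspace consists of functions of norm one, and each element of the unit ball has coefficients in $[-1,1]$. Applied to $\varphi(\cdot+z-y)$, this gives $\varphi(z)\leq\sum_r|\varphi_r(y)|$ for $0<y<z$. Integration over $y$ yields $z\varphi(z)\leq N$. The bound is preserved by averaging over $\epsilon_0$ and by martingale convergence.
\end{proof}

\subsection{The polynomial bound}

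\begin{theorem}[Polynomial lower bound]\label{thm:main}
There is an absolute constant $\kappa$ such that every stationary mean-one RAP $X$ of order $N\geq2$ satisfies $\IDI(X)\geq N^{-\kappa}$.
\end{theorem}

\begin{proof}
We may assume that $\IDI(X)<\infty$. Take $\sigma>0$ with $\sigma^2>\IDI(X)$, and apply Theorem~\ref{thm:entropy} to the sequence of Proposition~\ref{prop:pieces}, with $f(L,\epsilon)=L-\epsilon$. The Gaussian law maximizes entropy at a given variance, so part (i) gives
\[
  H_1-C\log N\leq\limsup_{n\to\infty}\bigl(H_n-\tfrac12\log n\bigr)\leq\log\sigma+C.
\]

Let $p=\Pr(L_0\geq1/4)$, and condition on $(Y_t)_{t\neq0}$. The law of $f(Y_0)+\sigma\gamma_0$ restricted to $\{L_0\geq1/4\}$ has density at most $8N$, by part (iii). Restricted to the complementary event, it has density at most $1/\sigma$. The indicator of the event has entropy at most $\log2$, and hence
\[
  H_1\geq-p\log(8N)+(1-p)\log\sigma-\log2.
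\]
Combining the two displays gives $p\log\sigma\geq-C\log N$. Since $p\geq1/32$, we obtain $\sigma^2\geq N^{-\kappa}$ for an absolute constant $\kappa$. Let $\sigma^2\downarrow\IDI(X)$.
\end{proof}

The theorem also applies before the long-run regime is reached, because restarting a RAP at random does not change its order.

\begin{corollary}\label{cor:finite}
Every stationary mean-one RAP of order $N\geq2$ satisfies
\[
  \max_{1\leq k\leq n}\E\bigl[(X_1+\cdots+X_k-k)^2\bigr]\geq\frac{n}{5N^\kappa},
  \qquad n\geq1.
\]
Moreover, the infimum $v_N^{\mathrm{RAP}}$ of $\IDI(X)$ over these processes satisfies
\[
  N^{-\kappa}\leq v_N^{\mathrm{RAP}}\leq(1+o(1))N^{-2}.
\]
\end{corollary}

\begin{proof}
Put $r=1/n$ and $s_k^2=\Var(X_1+\cdots+X_k)$. After each arrival, with probability $r$, continue with an independent copy of $X$. This gives a stationary mean-one RAP $X'$ with $\bm D$ replaced by $(1-r)\bm D+r\bm D\bm1\bm\alpha$. Its covariance at lag $k$ is $(1-r)^{|k|}$ times that of $X$. If $\nu$ is geometric on $\{1,2,\ldots\}$ with mean $n$, then $\E(\nu-|k|)_+=(1-r)^{|k|}/r$, and so $\IDI(X')=r\,\E[s_\nu^2]$. The sequence $(s_k)$ is subadditive. Therefore
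\[
  N^{-\kappa}\leq\frac1n\,\E\bigl[(1+\nu/n)^2\bigr]\max_{k\leq n}s_k^2
  \leq\frac5n\max_{k\leq n}s_k^2.
\]
For the upper bound on $v_N^{\mathrm{RAP}}$, take independent intervals with the harmonic laws of \cite[Corollary~4.4]{BP}. These have order at most $2L+1$ and SCV at most $(1+o(1))(2L+1)^{-2}$ as $L\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Corollary~\ref{cor:finite} shows that a stationary clock of order $N$ can stay within a fixed mean-square distance of its schedule for only $O(N^\kappa)$ ticks. Independent harmonic intervals already do so for a number of ticks proportional to $N^2$. No stationary ME clock, whatever its correlations, improves on them by more than a power of the order. The bound also covers any physical model whose ticks have the form \eqref{eq:rap}, since the proof uses only linearity and the nonnegativity of the joint densities.

The information bound of Proposition~\ref{prop:state} would not be enough by itself. Consider the stationary Gaussian sequence with spectral density
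\[
  \exp\Bigl(-\sum_{k\geq2}\frac{\cos k\omega}{k\log k}\Bigr).
\]
It has finite information between past and future \cite[Chapter~IV]{IR}, and a positive interpolation error. Yet its spectral density is continuous and vanishes at the origin, so its long-run variance is zero. A small negative correlation at one scale reduces the variance to first order, while contributing to the information only to second order. Theorem~\ref{thm:count} is what prevents a sequence of finite order from repeating this at too many scales.

The argument does not determine the best exponent. Each enlargement of a frame consumes many dyadic scales, and no attempt has been made to optimize the constants. The harmonic construction shows that any admissible $\kappa$ is at least $2$, but nothing proved here implies that independent intervals are optimal.

\end{document}
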